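# Sketching Delays Gradient Leakage Until Training Converges: Lower Bound and Matching Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

In sketched federated learning, a client reveals only $b$ random linear measurements of its $d$-dimensional gradient in each round. Song, Wang, Yu and Zhang proved that $d$-dimensional data cannot be recovered in fewer than $d/b$ rounds. They nearly matched this bound for models whose gradient is affine in a transform of the data. We determine the worst-case delay for general smooth, well-conditioned models, for which one uncompressed gradient already reveals the data. The delay equals the training time.

Let $\theta$ bound from below the singular values of the model's mixed Hessian, and let $M$ be the Lipschitz constant of that Hessian in the data. We give an efficient attack that recovers the data once the global gradient norm has dropped below $c\theta^2/M$. Conversely, we construct models for which every attack needs $e^{\Omega(d)}$ oracle queries while that norm stays above $C\theta^2/M$. Their condition number can be any constant greater than $1$. For convex $L$-smooth losses with initial distance $D$, in high dimension, efficient recovery therefore takes $\Theta\big(\frac db\cdot\frac{LDM}{\theta^2}\big)$ rounds. We also obtain the tight bound for strongly convex losses. With unlimited queries, $O(d/b)$ rounds always suffice.

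## 1 Introduction

Clients in federated learning keep their data and share gradients. A gradient can nevertheless reveal the data, since an attacker can search for an input that reproduces it [ZLH19, GBDM20, WLL23]. To save bandwidth, many systems send a random linear sketch of the gradient [RPU+20]. One sketch carries much less information than the gradient, but an attacker can collect a new one in every round.

Song, Wang, Yu and Zhang [SWYZ23] analyze this situation. Suppose the data and the weights both have dimension $d$, and the map from data to gradient is smooth with a uniformly nonsingular Jacobian. They show that gradient matching recovers the data from one uncompressed gradient. With sketches of size $b$, they show that no attack works before round $d/b$. Their attacks from several rounds need more structure. Either a square part of the stacked sketched Jacobian is uniformly nonsingular, or the gradients are close to affine in one transform of the data. This leaves a question open:

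> *If each full gradient reveals the data, for how many rounds can sketching hide them?*

We show that the answer is the number of rounds needed to train the model to gradient norm $g_*:=\theta^2/M$. Here $\theta$ and $M$ are the non-degeneracy and smoothness constants in the attack analysis of [SWYZ23].

The reason is that the gradient moves while it is being measured. An attacker needs about $d/b$ rounds to collect $d$ numbers. In that time the gradient of a client can change by about $\|\nabla f\|$, where $f$ is the global objective. When this change is small, the attacker obtains a good enough starting point for a Newton-type method. When it is large, the noise that de-sketching adds to the weights can renew the data-dependent part of the gradient faster than the attacker learns it.

**Our contributions:**

- We prove that sketching can hide the data from all attacks with $e^{cd}$ queries while $\|\nabla f\|\ge Cg_*$ (Theorem 5.1). The hard model meets the conditions of the single-gradient attack at *every* weight, with condition number arbitrarily close to $1$. Its global objective can be any smooth function, padded with weight-decay coordinates.
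- We give an attack that succeeds once $\|\nabla f\|\le cg_*$, with no further structure on the model (Theorem 4.1).
- For $\mu$-strongly convex losses, we conclude that efficient recovery takes $\Theta(\Lambda d/b)$ rounds (Theorem 6.1), where
$$\Lambda:=\frac L\mu\log\Big(1+\frac{\mu D}{g_*}\Big),\qquad\text{and }\Lambda:=\frac{LD}{g_*}\text{ when }\mu=0.$$
This holds for $C\le\Lambda\le d^{1/3}$. So for such attacks the $d/b$ bound improves by the factor $\Lambda$, and by no more.
- If the model may depend on the predetermined sketch sequence, the same lower bound holds for attackers with unlimited power (Proposition 5.4).

**Roadmap.** Section 2 reviews related work and Section 3 fixes the setting. Section 4 gives the attack and Section 5 the lower bound. Section 6 converts both into round counts. Section 7 discusses limitations. The remaining proofs are in the appendix.

## 2 Related Work

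**Gradient Leakage Attack.** Gradient matching was developed in [ZLH19, GBDM20]. Analytic attacks exploit specific architectures [WLL23, DXNN26]. Reconstruction lower bounds are known for noisy gradients of two-layer networks [LWCL24] and under differential privacy [CBM26]. Those bounds come from added noise, whereas our messages are exact.

**Sketching and Privacy.** Sketches were proposed as a privacy mechanism in [LLSS19, ZW21]. The closest work is [SWYZ23], which we cite in its revised arXiv version. We use its protocol, its oracle attacker, its regularity conditions (Theorem 7.4) and its single-gradient attack (Corollary 7.6). Its Proposition 7.17 is the $d/b$ lower bound, and its Theorems 7.14 and 7.15 are the structured attacks above. We know of no earlier lower bound beyond order $d/b$ for this class of models.

**Techniques.** Hiding a random direction from an oracle algorithm is a standard method in optimization lower bounds [NY83, SV15, CDHS20]. Rotating by an angle that varies logarithmically with scale is a classical way to build near-isometries [Joh61, DF14]. Our random field is a rescaled spherical $p$-spin Hamiltonian [CS92]. The resulting gradient map resembles an all-or-nothing transform [Riv97]. The last stage of our attack is the chord method, and $\theta^2/M$ is the scale in the Newton–Kantorovich theorem [OR70]. The new steps are to realize the twist as a gradient in the weights (Lemma 5.2), and to bound what exact sketches reveal along the trajectory that they themselves generate (Lemma 5.3).

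**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[T]=\{1,\dots,T\}$. Unless stated otherwise, $c,C>0$ depend only on the condition number $\kappa$ defined below, and may change between occurrences. *With high probability* (whp) means with probability at least $1-C\exp(-cd^{1/10})$.

## 3 Problem Setup

There are $N$ clients and a model $F:\mathbb R^d\times\mathbb R^d\to\mathbb R$. Client $i$ holds data $\tilde x^{(i)}$ and has loss $f_i=F(\cdot,\tilde x^{(i)})$. The global objective is $f=\frac1N\sum_i f_i$. The target is $\tilde x:=\tilde x^{(1)}$.

**Assumption 3.1.** Each $\nabla f_i$ is $L$-Lipschitz. For every $w$, the Jacobian of $x\mapsto\nabla_wF(w,x)$ is $M$-Lipschitz in $x$ and has all singular values in $[\theta,\kappa\theta]$, where $\theta,M>0$.

By the Hadamard–Lévy theorem, as used in [SWYZ23, Section 7.1], each map $G=\nabla_wF(w,\cdot)$ is then a bijection of $\mathbb R^d$ with
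$$\theta\|x-x'\|\le\|G(x)-G(x')\|\le\kappa\theta\|x-x'\|.\tag{1}$$

Training follows Algorithm 1 of [SWYZ23] with one local step. The sketches $R_t\in\mathbb R^{b\times d}$, $b\le d$, have independent $\mathcal N(0,1/b)$ entries. They are independent of the model, the data and the initial point $w^1$. In round $t$, client $i$ sends $R_t\nabla f_i(w^t)$, and
$$w^{t+1}=w^t-\eta R_t^\top R_tg_t,\qquad g_t:=\nabla f(w^t),\qquad \eta:=\frac1{2(1+3d/b)L}.\tag{2}$$
This is the largest step size in their convex analysis (Theorem E.2). It satisfies $\frac b{8d}\le\eta L\le\frac b{6d}$. We write $G_t:=\nabla_wF(w^t,\cdot)$ and $y_t:=R_tG_t(\tilde x)$.

An *attack* sees all weights, sketches and individual messages of rounds $1,\dots,T$, and knows $L,\theta,\kappa,M$. It may adaptively query any points $(w,x)$. Each query returns the value of $F$ and all derivatives that exist there. Its randomness and its other computation are unrestricted.

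## 4 Our Attack

Let $h:=\lceil Cd/b\rceil$ for a large $C$. Let $H(x):=(R_tG_t(x))_{t\in[h]}$ and $y:=(y_t)_{t\in[h]}$.

> **Algorithm 1** (Recovery from a quiet window)
>
> 1. Choose $s\le T-h+1$ minimizing $\Delta_s:=\max_{s\le t<s+h}\|w^t-w^s\|$.
> 2. Let $\hat g$ minimize $\sum_{t=s}^{s+h-1}\|R_t\hat g-y_t\|^2$.
> 3. Run gradient descent on $\|G_s(x)-\hat g\|^2$ from $0$, as in [SWYZ23, Corollary 7.6]. Stop at a point $x^0$ with $\|G_s(x^0)-\hat g\|\le g_*/240$.
> 4. Iterate $x^{k+1}=x^k-DH(x^0)^\dagger\,(H(x^k)-y)$, where $\dagger$ denotes the pseudo-inverse.

**Theorem 4.1** (Attack). *Under Assumption 3.1, the following holds with probability at least $1-CTe^{-cd}$. If $\|g_t\|\le cg_*$ for some $t\le T-h+1$, then*
$$\|x^k-\tilde x\|\le2^{-k}\,\theta/M\qquad\text{for all }k\ge0.$$
*Computing $x^k$ then takes at most $C(1+B)\log(2+B)+hk$ queries, where $B:=M\|\tilde x\|/\theta$.*

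The remaining work in Algorithm 1 is polynomial-time linear algebra. For comparison, a standard net argument shows that the first $h$ rounds already contain the data.

**Proposition 4.2** (Unlimited queries). *Suppose Assumption 3.1 holds and $\|\tilde x\|\le B_0$ for a known $B_0$. For every $\epsilon>0$, an attack that sees $h$ rounds and makes $h(1+16\kappa B_0/\epsilon)^d$ queries has error at most $\epsilon$ with probability at least $1-Ce^{-cd}$.*

Both proofs are in Appendix B.

## 5 Lower Bound

Let $n:=\lfloor d/3\rfloor$. Split $w=(w_0,w_1,w_2)\in\mathbb R^{d-2n}\times\mathbb R^n\times\mathbb R^n$, and split $x$ in the same way. For any $\psi$ with $L$-Lipschitz gradient, consider the padded objective
$$f(w)=\psi(w_0)+\tfrac{3L}8\big(\|w_1\|^2+\|w_2\|^2\big).\tag{3}$$
The initial block $w_0^1$ is any fixed vector. The pair $(w_1^1,w_2^1)$ is uniform on a centered sphere of radius at least $Cg_*/L$.

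**Theorem 5.1** (Lower bound). *Fix $\kappa>1$. Let $d\ge C$, $b\le cd$, $Tb\le d^{4/3}$, $N\ge2$ and $L,\theta,M>0$. For every $f$ as in (3), there are a random model and random data, independent of $w^1$ and of the sketches, with the following properties.*

*(a) Assumption 3.1 always holds. For every $x$, the function $F(\cdot,x)$ has $L$-Lipschitz gradient. If $\psi$ is $\mu$-strongly convex with $0\le\mu\le L/2$, then so is $F(\cdot,x)$.*

*(b) The global objective is exactly $f$, and all data have norm at most $C\theta/M$.*

*(c) The output $\hat x$ of any attack with at most $e^{cd}$ queries satisfies*
$$\Pr\Big[\min_{t\le T}\|g_t\|\ge Cg_*\ \text{ and }\ \|\hat x-\tilde x\|\le\theta/M\Big]\le C\exp(-cd^{1/10}).$$

On these instances, any one uncompressed gradient gives error $\epsilon\theta/M$ after $C\log(2/\epsilon)$ queries, for $\epsilon\le 1$ [SWYZ23, Corollary 7.6]. By Proposition 4.2, the query bound in (c) is tight up to the constant in the exponent.

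### 5.1 The Hard Model

Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and put $\bar u:=(0,u,0)$. Independently, let $W\in(\mathbb R^n)^{\otimes p}$ have independent standard Gaussian entries. For $w_2\ne0$ define
$$\phi(w_2):=\frac{\langle W,w_2^{\otimes p}\rangle}{\sqrt{pn}\,\|w_2\|^{p-1}},\qquad z:=\nabla\phi,\qquad q(w):=\big(\langle u,w_1\rangle,\ \phi(w_2)\big)\in\mathbb R^2.$$
The Jacobian $Z:=Dq(w)\in\mathbb R^{2\times d}$ has the orthogonal rows $\bar u$ and $(0,0,z)$. It depends only on the direction of $w_2$.

The data-dependent part of the gradient will send $\bar u$ to $(0,0,z)$. It will be the identity on inputs that are almost orthogonal to both of these vectors.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. Put $\omega_+(s):=\omega(\max\{s,0\})$, and use the convention $\log0=-\infty$. For parameters $\gamma,\delta\in(0,1)$, let $\tau:=e^{-4/\gamma}/25$ and
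$$\alpha:=\frac\pi2\,\omega(\gamma\log\|Zx\|)\,\omega(\gamma\log\|x\|),$$
$$\chi:=\omega_+\Big(1+\gamma\log\frac{\|q\|}{\delta\|w_2\|}\Big)\;\omega\Big(\frac{\|z\|^2-1}\tau\Big)\;\big(1-\omega(\|w_2\|)\big).$$
Writing $\mathrm{Rot}$ for rotation in the plane, define
$$E(w,x):=\big\langle q,\ (\mathrm{Rot}(\chi\alpha)-I_2)\,Zx\big\rangle,$$
with $E=\chi=0$ at $w_2=0$.

Call $W$ *tame* if $|\langle W,a_1\otimes\dots\otimes a_p\rangle|\le C_p\sqrt n$ for all unit vectors $a_1,\dots,a_p$. A union bound over a $\frac1{2p}$-net in each factor shows that $W$ is tame with probability at least $1-e^{-n}$, for a suitable $C_p$.

**Lemma 5.2** (Regularity). *For every $\kappa>1$ there is $\gamma$ such that, for every $p\ge3$, there are $\delta$ and $C_{\kappa,p}$ with the following properties whenever $W$ is tame.*

1. *$E$ is smooth, odd in $x$, and does not depend on $w_0$.*
2. *The singular values of $I+D_x\nabla_wE$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$ everywhere.*
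3. *$\|\nabla_w^2E\|\le C_{\kappa,p}$ and $\|D_x^2\nabla_wE\|\le C_{\kappa,p}$ everywhere.*
4. *If $\|w_2\|>1$, $\big|\|z\|^2-1\big|<\tau/2$ and $\|q\|<\delta e^{-1/\gamma}\|w_2\|$, then $\bar u+\nabla_wE(w,\bar u)=(0,0,z)$.*
5. *$E$ vanishes near $(w,x)$ if $w_2=0$, or $\|z\|^2\ge1+\tau$, or $\|Zx\|\le5\sqrt\tau\,\|x\|$.*

The proof is in Appendix C. If $W$ is not tame, we redefine $E:=0$. For a large constant $C_1\ge2$, set
$$\beta:=\sqrt\kappa\,\theta,\qquad r:=C_1\theta/M,\qquad \ell:=C_1\theta r/L=C_1^2g_*/L.$$
The model is
$$F(w,x):=f(w)+\beta\langle w,x\rangle+\beta\ell r\,E(w/\ell,\,x/r).\tag{4}$$
Client 1 holds $r\bar u$, client 2 holds $-r\bar u$, and all other clients hold $0$.

### 5.2 What the Sketches Reveal

For a unit vector $a\in\mathbb R^n$, let $U_a$ be the derivative of $v\mapsto v^{\otimes p}/(\sqrt p\,\|v\|^{p-1})$ at $a$:
$$U_av=\frac1{\sqrt p}\Big(\sum_{i=1}^pa^{\otimes(i-1)}\otimes v\otimes a^{\otimes(p-i)}-(p-1)\langle a,v\rangle\,a^{\otimes p}\Big).$$
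Then $z(a)=U_a^\top W/\sqrt n$ and $U_a^\top U_a=I-(1-\frac1p)aa^\top$.

Run (2) on the objective (3), and let $a_t:=w_2^t/\|w_2^t\|$. Index the rows of $R_1,\dots,R_T$ by $j\in[Tb]$, and let $t(j)$ be the round of row $j$. Let $v_j$ be the last block of that row, multiplied by $\sqrt{b/n}$. The $v_j$ are independent $\mathcal N(0,I_n/n)$ vectors.

The sketches of the vectors $(0,0,z(a_t))$ measure $W$ along the tensors
$$m_j:=U_{a_{t(j)}}v_j .$$
Let $P$ be the orthogonal projection onto their span. There may be far more than $n$ measurements. The next lemma says that they still determine only a small fraction of the variance of $z(a)$, at every point $a$.

**Lemma 5.3** (Information bound). *For every $\tau\in(0,1)$ there is an odd $p\ge3$ such that the following holds, with constants depending on $\tau$. If $d\ge C$, $b\le cd$ and $Tb\le d^{4/3}$, then whp*
$$\sup_{\|a\|=1}\|PU_a\|_F^2\le\tau n/4.$$

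The proof is in Appendix D. We choose the constants in the order $\gamma,\tau,p,\delta,C_1$, so all of them depend only on $\kappa$.

### 5.3 Proof of Theorem 5.1

**The instance is admissible.** By Lemma 5.2, the Jacobian of $\nabla_wF$ in $x$ has singular values in $[\theta,\kappa\theta]$. For large $C_1$, its Lipschitz constant in $x$ is at most $\beta C_{\kappa,p}/r\le M$. Likewise, the last term of (4) has Hessian in $w$ of norm at most $\beta rC_{\kappa,p}/\ell\le L/4$.

So $F(\cdot,x)$ is the sum of $\psi(w_0)$, a linear function, and a function of $(w_1,w_2)$ with Hessian between $\frac L2I$ and $LI$. This gives (a). Since $E$ is odd in $x$, the local losses average to $f$, which gives (b). In particular, the trajectory is independent of $(u,W)$.

**The messages do not involve $u$.** The law of $(w_1^t,w_2^t)$ is rotation invariant. Hence whp $\|w_1^t\|\le2\|w_2^t\|$ for all $t\le T$.

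Given the trajectory, $\phi(a_t)\sim\mathcal N(0,\frac1{pn})$. Also $z(a_t)$ is centered Gaussian, with covariance at most $I/n$ and trace at least $1-1/n$. By Lemma A.1(ii) and (iii), whp for all $t\le T$,
$$\big|\|z(a_t)\|^2-1\big|<\tau/2,\qquad\|q(w^t)\|<\delta e^{-1/\gamma}\|w_2^t\|.$$

Let $\mathcal E$ be the event $\min_{t\le T}\|g_t\|\ge Cg_*$. For large $C$, Lemma D.1(a) shows that whp $\mathcal E$ implies $\|w_2^t\|>\ell$ for all $t\le T$. Now apply Lemma 5.2(4) at $w^t/\ell$. Whp, on $\mathcal E$, the first two clients send
$$R_t\big(g_t\pm\beta r\,(0,0,z(a_t))\big)\tag{5}$$
in every round $t\le T$. The other clients send $R_tg_t$.

**The queries reveal nothing.** Consider a reference experiment in which the attack always receives these messages. Its queries are answered using $f(w)+\beta\langle w,x\rangle$ in place of $F$.

Condition on $w^1$, the sketches, the randomness of the attack and $PW$. Assume the conclusion of Lemma 5.3. The messages (5) depend on $W$ only through the numbers $\langle m_j,W\rangle$. So all queries and the output are now fixed, while $u$ and $(I-P)W$ keep their laws.

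Take a query $(w,x)$ with $w_2\neq0$, and let $a=w_2/\|w_2\|$. Write $z(a)=z'+z''$, where
$$z':=U_a^\top PW/\sqrt n,\qquad z'':=U_a^\top(I-P)W/\sqrt n.$$
The vector $z'$ is fixed. The vector $z''$ is centered Gaussian with covariance at most $I/n$. The trace of this covariance is at least $1-\frac1n-\frac\tau4\ge1-\frac\tau3$. By Lemma A.1, except with probability $Ce^{-c'd}$,
$$\|z''\|^2\ge1-\tau,\qquad|\langle z'',z'\rangle|\le\sqrt\tau\|z'\|,\qquad|\langle z'',x_2\rangle|\le\sqrt\tau\|x\|,\qquad|\langle u,x_1\rangle|\le\sqrt\tau\|x\|.$$

If $\|z(a)\|^2\ge1+\tau$, then Lemma 5.2(5) applies. Otherwise the first two bounds give $\|z'\|^2-2\sqrt\tau\|z'\|<2\tau$, so $\|z'\|<3\sqrt\tau$. Then
$$\|Zx\|\le|\langle u,x_1\rangle|+|\langle z'',x_2\rangle|+\|z'\|\|x\|\le5\sqrt\tau\|x\|,$$
and Lemma 5.2(5) applies again. It also covers queries with $w_2=0$. Its conditions are unchanged by rescaling $w$ and $x$, so the reference answer equals the true answer.

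Take a union bound over $e^{cd}$ queries, with $c<c'/2$. By induction on the queries, whp on $\mathcal E$ the real and reference experiments have the same transcript.

**The output is far from the data.** In the reference experiment, $\hat x$ is independent of $u$. So whp $|\langle\hat x,\bar u\rangle|\le\|\hat x\|/2$, and then
$$\|\hat x-r\bar u\|^2\ge\|\hat x\|^2-r\|\hat x\|+r^2\ge\tfrac34r^2>(\theta/M)^2.$$
This proves (c). ∎

### 5.4 Predetermined Sketches

In [SWYZ23], the clients share the sketch sequence in advance. A model chosen after that sequence can hide the data even from an attacker who knows $F$ completely.

**Proposition 5.4.** *Take the parameters of Theorem 5.1, with any $N\ge1$, and run (2) on (3). Whp, if $\min_{t\le T}\|g_t\|\ge Cg_*$, there are a model $F$ and a vector $x_*$ with $\|x_*\|\ge2\theta/M$ such that:*

- *$F$ satisfies Theorem 5.1(a), and $F(\cdot,0)=f$;*
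- *all assignments of data from $\{0,x_*,-x_*\}$ to the clients give identical weights and messages in rounds $1,\dots,T$.*

*Here $F$ depends on $w^1$ and on the sketches.*

*Proof.* Use (4) with $(I-P)W$ in place of $W$, and take $x_*=r\bar u$. Given the run, the new tensor is Gaussian with covariance at most $I$. So tameness and the bound on $\phi(a_t)$ hold whp as before. By Lemma 5.3, the covariance of $z(a_t)$ has trace in $[1-\tau/3,1]$. Hence whp $\big|\|z(a_t)\|^2-1\big|<\tau/2$ for all $t\le T$.

Therefore (5) gives the messages for the data $\pm x_*$ at $w^t$. Since $\langle m_j,(I-P)W\rangle=0$ for all $j$, both messages equal $R_tg_t$. The claim follows by induction on $t$. ∎

## 6 Round Complexity

Now assume that each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and that $\|w^1-w^*\|\le D$ for a minimizer $w^*$ of $f$. Let $\Lambda$ be as in Section 1.

**Theorem 6.1** (Round complexity). *Fix $\kappa>1$, and consider such instances under Assumption 3.1.*

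*(a) From $T=\lceil C(1+\Lambda)d/b\rceil$ rounds, Algorithm 1 converges to $\tilde x$ as in Theorem 4.1, with probability at least $0.98-CTe^{-cd}$.*

*(b) Let $N\ge2$, $\mu\le L/2$, $b\le cd$ and $C\le\Lambda\le d^{1/3}$. There is a random instance with $\|\tilde x\|\le C\theta/M$ and the following property. Every attack that sees $T\le c\Lambda d/b$ rounds and makes at most $e^{cd}$ queries has error greater than $\theta/M$ with probability at least $0.9$.*

The proof, in Appendix E, shows that $\Lambda d/b$ is the worst-case order of the time that (2) needs to reach gradient norm of order $g_*$. Note that the two parts concern very different accuracies. A constant factor in the number of rounds separates failure at error $\theta/M$ from recovery to arbitrary precision.

## 7 Conclusion

For query-efficient attacks, the worst-case delay caused by sketching is the training time to gradient norm $\theta^2/M$. To get efficient recovery in about $d/b$ rounds, some structure beyond the conditioning of each gradient map is therefore necessary, even when that conditioning is almost perfect.

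The results have several limits. They concern Gaussian sketches, one local step, the step size in (2), and equal data and weight dimensions. The lower bound needs $Tb\le d^{4/3}$, and its constants deteriorate quickly as $\kappa\to1$. It assumes that the server follows the protocol, since a server that freezes the weights obtains a full gradient in $\lceil d/b\rceil$ rounds.

Finally, the hard model is artificial. It is drawn together with the data, and the contributions of two clients cancel. It limits what a general attack theorem can say, but gives no privacy guarantee for a practical network.

# Appendix

**Roadmap.** Appendix A collects probability tools. Appendix B analyzes the attacks. Appendices C and D prove Lemmas 5.2 and 5.3. Appendix E proves Theorem 6.1.

## A Probability

**Lemma A.1** (Standard bounds; see [LM00, Ver12]).

(i) *The events $\chi_m^2\ge m+2\sqrt{ms}+2s$ and $\chi_m^2\le m-2\sqrt{ms}$ each have probability at most $e^{-s}$. Also $\Pr[\chi_m^2\le sm]\le(es)^{m/2}$.*

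(ii) *If $z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$ with $\Sigma\preceq I/n$, then $\Pr\big[\big|\|z\|^2-\operatorname{tr}\Sigma\big|>s\big]\le2e^{-ns^2/16}$ for $0<s\le1$.*

(iii) *Let $z$ be as in (ii), or uniform on the unit sphere of $\mathbb R^n$. Then $\mathbb E\,e^{\langle y,z\rangle}\le e^{\|y\|^2/(2n)}$ for all $y$. Hence $\Pr[|\langle y,z\rangle|>s\|y\|]\le2e^{-ns^2/2}$.*

(iv) *For $m\ge n$, the singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt n+s$ of $\sqrt m$, except with probability $2e^{-s^2/2}$.*

(v) *An $\epsilon$-separated subset of a ball of radius $B_0$ in $\mathbb R^d$ has at most $(1+2B_0/\epsilon)^d$ points.*

A sequence is *predictable* if its $t$-th term is determined by $w^1,R_1,\dots,R_{t-1}$.

**Lemma A.2.** *For predictable vectors $k_t\in\mathbb R^d$,*
$$\|R_tk_t\|^2=\frac{X_t}b\|k_t\|^2,\qquad R_t^\top R_tk_t=\frac{X_t}bk_t+\frac{\sqrt{X_t}}b\|k_t\|\,\zeta_t.$$
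*Given the past, $X_t\sim\chi^2_b$, and $\zeta_t$ is an independent standard Gaussian vector in $k_t^\perp$. In particular, the sum of $X_t$ over $h$ fixed rounds is $\chi^2_{hb}$.*

*Proof.* If $k_t=0$, the identities hold with any $X_t,\zeta_t$. Otherwise, by rotation invariance, take $k_t$ along the first coordinate axis and condition on the first column of $R_t$. ∎

## B Analysis of the Attack

Throughout, $hb\ge C_0d\log(2\kappa)$ for a large absolute constant $C_0$. Put $r_0:=\theta/(120M)$.

**Lemma B.1** (Local conditioning). *With probability at least $1-Ce^{-cd}$, we have $\sigma_{\min}(DH(\tilde x))\ge\theta\sqrt h/2$, and*
$$\|DH(x)-DH(\tilde x)\|\le\theta\sqrt h/10\qquad\text{whenever }\|x-\tilde x\|\le r_0.$$

*Proof.* Let $A_t$ be predictable $d\times d$ matrices of norm at most $\lambda$, and let $i\ge1$. Lemma A.1(i) gives $\Pr[\chi^2_{hb}>4ihb]\le e^{-ihb/2}$. With Lemma A.2 and a $\frac12$-net of the sphere, the stacked matrix satisfies
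$$\Pr\big[\|(R_tA_t)_{t\in[h]}\|>4\lambda\sqrt{ih}\big]\le5^de^{-ihb/2}.\tag{6}$$
In particular, we may assume $\|DH(\tilde x)\|\le4\kappa\theta\sqrt h$.

For a fixed unit vector $v$, we have $\|DH(\tilde x)v\|^2\ge\theta^2h/2$ except with probability $e^{-hb/16}$. A union bound over a $\frac1{20\kappa}$-net gives $\sigma_{\min}(DH(\tilde x))\ge(2^{-1/2}-\frac15)\theta\sqrt h\ge\theta\sqrt h/2$.

For the second claim, let $\mathcal N_0=\{\tilde x\}$. For $i\ge1$, let $\mathcal N_i$ be a $2^{-i}r_0$-net of the ball with at most $5^{id}$ points. Link each point of $\mathcal N_i$ to its nearest point in $\mathcal N_{i-1}$. Apply (6) to the difference of the Jacobians along each link, with $\lambda=M2^{1-i}r_0$. The total failure probability is at most $\sum_{i\ge1}5^{(i+1)d}e^{-ihb/2}\le e^{-d}$. Summing along links and using continuity,
$$\|DH(x)-DH(\tilde x)\|\le8Mr_0\sqrt h\sum_{i\ge1}2^{-i}\sqrt i\le12Mr_0\sqrt h=\theta\sqrt h/10.\qquad∎$$

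**Lemma B.2** (One window). *Fix $s$, and define $\hat g$ as in step 2. With probability at least $1-Ce^{-cd}$,*
$$\|\hat g-G_s(\tilde x)\|\le3L\Delta_s\qquad\text{and}\qquad L\Delta_s\le C\|g_s\|.$$

*Proof.* Let $\mathbf R$ be the stack of $R_s,\dots,R_{s+h-1}$. By Lemma A.1(iv), we may assume that its singular values lie in $[\sqrt h/2,2\sqrt h]$. Apply Lemma A.2 on the window to $G_t(\tilde x)-G_s(\tilde x)$ and to $g_t$. We may assume $\sum_tX_t\le2hb$ for both sequences.

Since $\|G_t(\tilde x)-G_s(\tilde x)\|\le L\Delta_s$ on the window,
$$\|\hat g-G_s(\tilde x)\|=\big\|\mathbf R^\dagger\big(R_t(G_t(\tilde x)-G_s(\tilde x))\big)_t\big\|\le\frac2{\sqrt h}\sqrt{2h}\,L\Delta_s\le3L\Delta_s.$$

Next, (2) and $\|\mathbf R\|^2\le4h$ give
$$\|w^t-w^s\|^2\le4h\eta^2\sum_{s\le i<t}\frac{X_i}b\|g_i\|^2.$$
Put $e_t:=\|g_s\|^2+L^2\|w^t-w^s\|^2$. Then $\|g_t\|^2\le2e_t$, so
$$e_t\le e_s+8h\eta^2L^2\sum_{s\le i<t}\frac{X_i}b\,e_i.$$
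The discrete Grönwall inequality gives $e_t\le e_s\exp(16(h\eta L)^2)$. Finally, $h\eta L\le hb/(6d)\le C$. ∎

*Proof of Theorem 4.1.* Assume the conclusions of Lemma B.1, and of Lemma B.2 for every window. If the constant $c$ in the theorem is small, the chosen window has $3L\Delta_s\le g_*/240$. By (1),
$$\|x^0-\tilde x\|\le\frac{g_*}{120\,\theta}=r_0.$$

Lemma B.1 gives $\sigma_{\min}(DH(x^0))\ge0.4\,\theta\sqrt h$. It also gives $\|DH(x^0)-DH(x)\|\le0.2\,\theta\sqrt h$ on the ball of radius $r_0$ about $\tilde x$. If $x^k$ lies in this ball, then
$$x^{k+1}-\tilde x=DH(x^0)^\dagger\int_0^1\big(DH(x^0)-DH(\tilde x+\lambda(x^k-\tilde x))\big)\,d\lambda\;(x^k-\tilde x)$$
has norm at most $\frac12\|x^k-\tilde x\|$. Induction proves the rate.

It remains to count queries. The target $\hat g$ lies in the range of $G_s$. The initial residual in step 3 is at most $\kappa\theta\|\tilde x\|+g_*=(\kappa B+1)g_*$. By [SWYZ23, Corollary 7.6], each step multiplies the squared residual by at most $1-1/(\kappa^2+\kappa B+1)$. So step 3 takes at most $C(1+B)\log(2+B)$ queries. Each iteration of step 4 takes $h$ queries. ∎

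*Proof of Proposition 4.2.* Take a maximal $\frac\epsilon{8\kappa}$-separated subset of the centered ball of radius $B_0$. Output its point with the smallest value of $\|H(x)-y\|^2$.

By (1) and Lemma A.2, the point nearest to $\tilde x$ has value at most $h\theta^2\epsilon^2/32$, except with probability $e^{-hb/8}$. Now consider a point whose distance from $\tilde x$ lies in $(2^i\epsilon,2^{i+1}\epsilon]$, where $i\ge0$. It has such a small value with probability at most
$$\Pr[\chi^2_{hb}\le4^{-i}hb/32]\le2^{-(i+1)hb}.$$
There are at most $(33\kappa2^i)^d$ such points. The sum over $i$ is at most $e^{-d}$. ∎

## C Regularity of the Hard Model

*Proof of Lemma 5.2.* In this proof, $C_0$ denotes absolute constants. Other constants depend only on their subscripts.

**Preliminary bounds.** Write $E=\langle q,Y(\chi,Z,x)\rangle$, where
$$Y(s,Z,x):=(\mathrm{Rot}(s\alpha)-I_2)Zx.$$
For $s\in[0,1]$, this is a fixed smooth, compactly supported function of $(s,Zx,\|x\|^2)$. So for $\|Z\|\le2$, its derivatives in $(s,Z,x)$ up to order three are bounded by $C_\gamma$, in every dimension.

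The function $\chi$ is smooth, and $E$ vanishes locally when $w$ is outside the support of $\chi$. Also $\alpha$ is even in $x$. This gives (1).

For (2) and (3) we may work on the support of $\chi$. There
$$\|w_2\|\ge\tfrac12,\qquad\|q\|\le\delta\|w_2\|,\qquad\big|\|z\|^2-1\big|\le\tau\le\gamma,\qquad\|Z\|\le2.$$
Tameness bounds the derivatives of $\phi$ on the unit sphere. By homogeneity,
$$\|D^jq\|\le C_p\|w_2\|^{1-j}\qquad(j=1,2,3).\tag{7}$$

**Proof of (2).** We have $\|\nabla_x\alpha\|\le C_0\gamma\,(\|Z\|/\|Zx\|+1/\|x\|)$, so $\|Zx\|\,\|\nabla_x\alpha\|\le C_0\gamma$. Moreover,
$$D_xY=(\mathrm{Rot}(s\alpha)-I_2)Z+s\,\mathrm{Rot}'(s\alpha)\,Zx\,(\nabla_x\alpha)^\top.$$
The second term has norm at most $C_0\gamma$. Differentiating the formula in $s$ gives $\|\partial_sD_xY\|\le C_0$.

The gradients of the three factors of $\chi$ have norms at most
$$C_0\gamma\Big(\frac2{\|q\|}+\frac1{\|w_2\|}\Big),\qquad\frac{C_{\gamma,p}}{\|w_2\|},\qquad\frac{C_0}{\|w_2\|}.$$
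Hence $\|q\|\,\|\nabla\chi\|\le C_0\gamma+C_{\gamma,p}\delta$. The chain rule gives
$$D_x\nabla_wE=Z^\top D_xY+\nabla\chi\;q^\top\partial_sD_xY+\mathcal R.$$
The term $\mathcal R$ comes from the dependence of $Z$ on $w$ inside $Y$. By (7), $\|\mathcal R\|\le C_\gamma\|q\|\,\|D^2q\|\le C_{\gamma,p}\delta$.

Let $\hat Z$ be $Z$ with its rows normalized, so $\|Z-\hat Z\|\le\gamma$. The matrix $I+\hat Z^\top(\mathrm{Rot}(\chi\alpha)-I_2)\hat Z$ is orthogonal, because it rotates one plane and fixes its complement. By the bounds above, $I+D_x\nabla_wE$ lies within $C_0\gamma+C_{\gamma,p}\delta$ of it. Choose $\gamma$ with $2C_0\gamma\le1-\kappa^{-1/2}$. Given $p$, choose $\delta$ with $C_{\gamma,p}\delta\le C_0\gamma$. This proves (2).

**Proof of (3).** The first factor of $\chi$ is a fixed smooth function of $q/\|w_2\|$. So (7) gives $\|D^j\chi\|+\|D^jZ\|\le C_{\kappa,p}\|w_2\|^{-j}$ for $j=1,2$. Therefore
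$$\|D_x^iD_w^j\,Y(\chi,Z,x)\|\le C_{\kappa,p}\|w_2\|^{-j}\qquad(j\le2,\ i+j\le3).$$
By the product rule, $\|\nabla_w^2E\|\le C_{\kappa,p}/\|w_2\|$ and $\|D_x^2\nabla_wE\|\le C_{\kappa,p}$. Now use $\|w_2\|\ge\frac12$.

**Proof of (4).** The hypotheses give $\chi=1$ near $w$. Since $Z\bar u=(1,0)$ and $\|\bar u\|=1$, we have $\alpha=\pi/2$ at $x=\bar u$. So $E(\cdot,\bar u)=\phi(w_2)-\langle u,w_1\rangle$ near $w$.

**Proof of (5).** In the first two cases, $\chi=0$ near $w$. In the third, $\|Zx\|\le e^{-2/\gamma}\|x\|$. So $\gamma\log\|Zx\|$ and $\gamma\log\|x\|$ cannot both lie in $(-1,1)$, and $\alpha=0$ near $(w,x)$. ∎

## D The Information Bound

Put $\nu:=\tau/10^4$ and $\xi:=d^{-9/20}$. Assume $b\le\nu d$, and let $h':=\lfloor\nu d/b\rfloor$. Then $\nu d/2\le h'b\le\nu d$. A *window* is now a set of $h'$ consecutive rounds. Constants in this appendix depend on $\tau$.

### D.1 The Trajectory

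**Lemma D.1.** *Run (2) on (3) with $Tb\le d^{4/3}$, and let $\rho_t:=\langle a_t,a_{t+1}\rangle$. Whp:*

*(a) $\|w_2^t\|\ge c\min\{\|w_2^1\|,\ \min_{s\le T}\|g_s\|/L\}$ for all $t\le T$;*

*(b) $\sum_{t\in I}(1-\rho_t^2)\ge\nu/2120$ for every window $I\subseteq[T]$;*

*(c) $|\langle a_s,a_t\rangle-\rho_s\cdots\rho_{t-1}|\le\xi$ for all $s<t\le T$.*

*Proof.* The last block of $g_t$ is $\frac{3L}4w_2^t$. Lemma A.2 gives
$$w_2^{t+1}=\big((1-\pi_t)\|w_2^t\|-\sigma_t\zeta_t'\big)a_t-\sigma_t\zeta_t'',\tag{8}$$
where
$$\pi_t=\frac{3\eta LX_t}{4b}\le\frac{X_t}{8d},\qquad\sigma_t=\frac{\eta\sqrt{X_t}\,\|g_t\|}b\ge\frac{\sqrt{X_t}\,\|g_t\|}{8dL}\ge\frac{\sqrt{X_t}\,\|w_2^t\|}{11d}.$$
Given the past, $\zeta_t'$ is a centered Gaussian of variance at most $1$. The subspace $a_t^\perp$ of the last block is orthogonal to $g_t$. So $\zeta_t''$ is standard Gaussian in $a_t^\perp$, independent of $X_t$ and of the rest of $\zeta_t$. In particular, $w_2^t\neq0$ almost surely.

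By Lemma A.1(i), whp all rounds $t$ and all windows $I$ in $[T+h']$ satisfy
$$\frac{\nu d}4\le\sum_{t\in I}X_t\le2\nu d,\qquad\sum_{t\in I}\zeta_t'^2\le2\nu d,\qquad\|\zeta_t''\|^2\ge\frac d4.$$

(a) Square (8), and use $2\sigma_t|\zeta_t'|\|w_2^t\|\le\sigma_t^2d/8+8\zeta_t'^2\|w_2^t\|^2/d$. This gives
$$\|w_2^{t+1}\|^2\ge(1-\epsilon_t)\|w_2^t\|^2+\frac{X_t\|g_t\|^2}{512\,dL^2},\qquad\epsilon_t:=\frac{X_t}{4d}+\frac{8\zeta_t'^2}d.$$
The $\epsilon_t$ sum to at most $\frac12$ on each window. So any product of factors $1-\epsilon_t$ within a window is at least $\frac12$. For $t\le h'$, we get $\|w_2^t\|^2\ge\frac12\|w_2^1\|^2$. For $t>h'$, unrolling the previous $h'$ rounds gives $\|w_2^t\|^2\ge\nu\min_{s<t}\|g_s\|^2/(4096L^2)$.

(b) Since $X_t\le d$, (8) gives
$$\frac{|\rho_t|}{\sqrt{1-\rho_t^2}}\le\frac{\|w_2^t\|+\sigma_t|\zeta_t'|}{\sigma_t\sqrt d/2}\le22\sqrt{d/X_t}+2\sqrt{2\nu}\le23\sqrt{d/X_t}.$$
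Thus $1-\rho_t^2\ge X_t/(530d)$. Sum this over the window.

(c) Write $a_{t+1}=\rho_ta_t+\sqrt{1-\rho_t^2}\,e_t$, with $e_t=-\zeta_t''/\|\zeta_t''\|$. Let $S_t:=(w_0^t,w_1^t,\|w_2^t\|)$. Given the past, the law of $(S_{t+1},\rho_t)$ depends only on $S_t$. Moreover, $e_t$ is uniform on the unit sphere of $a_t^\perp$ and independent of that pair.

So we may first generate the whole sequence $(S_t,\rho_t)_t$, and then draw the $e_t$ one after another. Condition on that sequence. Then
$$\langle a_s,a_t\rangle-\rho_s\cdots\rho_{t-1}=\sum_{i=s}^{t-1}\rho_{i+1}\cdots\rho_{t-1}\sqrt{1-\rho_i^2}\;\langle a_s,e_i\rangle.$$
The squares of the coefficients telescope to a sum of at most $1$. Apply the moment bound of Lemma A.1(iii) successively to the terms. The right side exceeds $\xi$ in absolute value with probability at most $2e^{-(n-1)\xi^2/2}$. A union bound over $s$ and $t$ finishes the proof. ∎

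### D.2 Proof of Lemma 5.3

Choose an odd $p\ge3$ with $\exp(-(p-1)\nu/4240)\le\frac14$. Then $\rho_t^{p-1}\in[0,1]$. By Lemma D.1(b),
$$\prod_{t\in I}\rho_t^{p-1}\le\tfrac14\qquad\text{for every window }I\subseteq[T].\tag{9}$$
Define symmetric $T\times T$ matrices with unit diagonal by
$$K_{st}:=\langle a_s,a_t\rangle^{p-1},\qquad K^0_{st}:=(\rho_s\cdots\rho_{t-1})^{p-1}\qquad(s<t).$$
Lemma D.1(c) gives $|K_{st}-K_{st}^0|\le p\xi$. By (9), each row of $K^0$ sums to at most $2h'\sum_{i\ge0}4^{-i}\le3h'$. Hence
$$\|K\|\le3h'+Tp\xi.\tag{10}$$

Let $J:=Tb\le d^{4/3}$, and let $A$ be the Gram matrix of $v_1,\dots,v_J$. By Lemma A.1, the following hold whp.

- $\|A\|\le Cd^{1/3}$. Since $A$ has rank at most $n$, also $\|A\|_F\le Cd^{5/6}$.
- The $v_j$ from any interval of at most $2h'$ rounds have a Gram matrix with eigenvalues in $[\frac14,4]$. Here we use $2h'b\le n/16$. In particular, $\|v_j\|\le2$.
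- $|\langle v_j,a_t\rangle|\le\xi$ whenever $t\le t(j)$. Here we use that $v_j$ is independent of such $a_t$.

**Inner products of measurements.** For unit vectors $a,a'$ with $\rho=\langle a,a'\rangle$, expanding the definition of $U_a$ gives
$$\begin{aligned}\langle U_av,U_{a'}v'\rangle=\rho^{p-1}\langle v,v'\rangle+(p-1)\Big[&\rho^{p-2}\langle v,a'\rangle\langle v',a\rangle-\rho^{p-1}\langle v,a'\rangle\langle v',a'\rangle\\&-\rho^{p-1}\langle v,a\rangle\langle v',a\rangle+\tfrac{p-1}p\rho^p\langle v,a\rangle\langle v',a'\rangle\Big].\end{aligned}$$
Therefore
$$\big|\langle U_av,U_{a'}v'\rangle-\rho^{p-1}\langle v,v'\rangle\big|\le p\big(|\langle v,a\rangle|+|\langle v,a'\rangle|\big)\big(|\langle v',a\rangle|+|\langle v',a'\rangle|\big).\tag{11}$$

Let $\Gamma$ be the Gram matrix of the $m_j$, and put $\Gamma^0_{ij}:=K^0_{t(i)t(j)}A_{ij}$. If $t(i)\le t(j)$, then $|\langle v_j,a_{t(i)}\rangle|$ and $|\langle v_j,a_{t(j)}\rangle|$ are both at most $\xi$. So (11) gives
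$$|\Gamma_{ij}-\Gamma^0_{ij}|\le p\xi|A_{ij}|+2p\xi\big(\xi+|\langle v_i,a_{t(j)}\rangle|\big).$$
Every unit vector $a$ satisfies $\sum_i\langle v_i,a\rangle^2\le\|A\|$. Using this and symmetry,
$$\|\Gamma-\Gamma^0\|_F^2\le C\big(\xi^2\|A\|_F^2+J^2\xi^4+J\xi^2\|A\|\big)\le Cd^{13/15}.\tag{12}$$

**Few eigenvalues of $\Gamma$ are small.** Fix the run, and partition $[T]$ into random intervals. To do so, cut between $t$ and $t+1$ with probability $1-\rho_t^{p-1}$, independently for each $t$. Then $K^0_{st}$ is the probability that $s$ and $t$ lie in the same interval.

If the interval of $t$ has more than $2h'$ rounds, it contains $t-h'$ or $t+h'$. By (9), this has probability at most $\frac12$. So for every $\lambda\in\mathbb R^J$, keeping only the short intervals,
$$\lambda^\top\Gamma^0\lambda=\mathbb E\sum_I\Big\|\sum_{j:\,t(j)\in I}\lambda_jv_j\Big\|^2\ge\frac14\cdot\frac12\,\|\lambda\|^2.$$
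Thus $\Gamma^0\succeq\frac18I$. By (12) and the Hoffman–Wielandt inequality, $\Gamma$ has at most $Cd^{13/15}$ eigenvalues below $\frac1{16}$.

The operator $\sum_jm_jm_j^\top$ has the same nonzero eigenvalues as $\Gamma$. Let $P_{\rm low}$ project onto its eigenvectors with eigenvalues in $(0,\frac1{16})$. Then $P\preceq P_{\rm low}+16\sum_jm_jm_j^\top$. Since $\|U_a\|\le1$,
$$\|PU_a\|_F^2\le Cd^{13/15}+16\sum_j\|U_a^\top m_j\|^2.\tag{13}$$

**Few measurements matter at any one point.** Apply (11) with $a'=a_{t(j)}$ and $v'=v_j$, and take the supremum over unit $v$. This gives
$$\|U_a^\top m_j\|\le2\langle a,a_{t(j)}\rangle^{p-1}+2p\big(|\langle v_j,a\rangle|+\xi\big).$$
The matrix $K$ is the Gram matrix of the tensors $a_t^{\otimes(p-1)}$. Hence $\sum_t\langle a,a_t\rangle^{2(p-1)}\le\|K\|$ for every unit $a$. With (10),
$$\sum_j\|U_a^\top m_j\|^2\le8b\|K\|+16p^2\big(\|A\|+J\xi^2\big)\le24\nu d+Cd^{53/60}.$$
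Substituting into (13), we obtain $\|PU_a\|_F^2\le384\nu d+Cd^{53/60}$ for all unit $a$ simultaneously. For large $d$, this is at most $\tau n/4$. ∎

## E Round Complexity: Proofs

Put $\varkappa:=\mu D/g_*$, so that $\mu\Lambda/L=\log(1+\varkappa)$. Expressions at $\mu=0$ are understood as limits.

*Proof of Theorem 6.1(a).* We follow the one-step estimates of [SWYZ23, Appendix E]. Given the past, $R_t^\top R_tg_t$ has mean $g_t$ and second moment at most $(1+3d/b)\|g_t\|^2$. Write $f^*=f(w^*)$. Smoothness, strong convexity and $\|g_t\|^2\le2L(f(w^t)-f^*)$ give
$$\mathbb Ef(w^{t+1})\le\mathbb Ef(w^t)-\tfrac\eta2\,\mathbb E\|g_t\|^2,$$
$$\mathbb E\|w^{t+1}-w^*\|^2\le(1-\mu\eta)\,\mathbb E\|w^t-w^*\|^2-\eta\,\mathbb E[f(w^t)-f^*].$$

Consider three phases of $S$ rounds each.

1. The second inequality gives $\mathbb E\|w^{S+1}-w^*\|^2\le D^2e^{-\mu\eta S}$.
2. Sum it over the next phase. Since $\mathbb Ef(w^t)$ is nonincreasing, $\mathbb Ef(w^{2S+1})-f^*\le D^2e^{-\mu\eta S}/(\eta S)$.
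3. Sum the first inequality over the last phase. Some $t\le3S$ has $\mathbb E\|g_t\|^2\le2D^2e^{-\mu\eta S}/(\eta S)^2$.

Take $S=\lceil C_2\Lambda/(\eta L)\rceil$ with $C_2\ge2$. Then
$$\eta S\,e^{\mu\eta S/2}\ge\frac{C_2}\mu(1+\varkappa)\log(1+\varkappa)\ge\frac{C_2\varkappa}\mu=\frac{C_2D}{g_*}.$$
By Markov's inequality, $\|g_t\|\le10g_*/C_2$ with probability at least $0.98$. For large $C_2$, Theorem 4.1 applies, since $3S+h\le C(1+\Lambda)d/b$. ∎

*Proof of Theorem 6.1(b).* Let $k:=c_2\Lambda$ for a small constant $c_2\le\frac12$. We may assume $k\ge2$ and $Tb\le kd\le d^{4/3}$. Apply Theorem 5.1 with
$$\psi(w_0)=\tfrac\lambda2\|w_0\|^2,\qquad\lambda:=\max\{\mu,L/k\}\le L/2.$$
Take $\|w_0^1\|=\|(w_1^1,w_2^1)\|=D/2$. This radius is allowed because $LD/g_*\ge\Lambda\ge C$. We have $w^*=0$ and $\|w^1\|\le D$. It remains to show that the gradient stays large.

As in (8), Lemma A.2 gives $w_0^{t+1}=(1-\pi_t)w_0^t-\sigma_t\bar\zeta_t$, where now $\pi_t=\eta\lambda X_t/b\le\lambda X_t/(6dL)$. Condition on the past and on $X_t$. The Gaussian vector $\bar\zeta_t$ has variance $1$ in directions orthogonal to $w_0^t$, and an independent component of variance at most $1$ along $w_0^t$.

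Shrink the orthogonal part until the noise is isotropic. This can only decrease $\|w_0^{t+1}\|$. The function $1/\|\cdot\|$ is superharmonic in dimension at least three, so
$$\mathbb E\Big[\frac{|1-\pi_t|}{\|w_0^{t+1}\|}\ \Big|\ \text{past},X_t\Big]\le\frac1{\|w_0^t\|}.$$
Thus $\prod_{s<t}|1-\pi_s|\big/\|w_0^t\|$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $0.95$,
$$\|w_0^t\|\ge\frac D{40}\prod_{s<t}|1-\pi_s|\qquad\text{for all }t.$$

Whp, $X_t\le2d$ for all $t\le T$, and $\sum_{t\le T}X_t\le2kd$. Then every $\pi_t\le\frac16$, so the product is at least $\exp(-2\sum_{t\le T}\pi_t)\ge e^{-1-\mu k/L}$. Therefore, for all $t\le T$,
$$\|g_t\|\ge\lambda\|w_0^t\|\ge\frac{LD}{40ek}\,e^{-\mu k/L}=\frac{g_*}{40ec_2}\cdot\frac{\varkappa}{(1+\varkappa)^{c_2}\log(1+\varkappa)}\ge\frac{g_*}{40ec_2}.$$
The last step uses $\log(1+\varkappa)\le\varkappa/\sqrt{1+\varkappa}$. For small $c_2$, this exceeds the threshold in Theorem 5.1(c). So the attack has error at most $\theta/M$ with probability at most $0.05+C\exp(-cd^{1/10})$. This is at most $0.1$, since $d\ge\Lambda^3$ is large. ∎
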